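# Subdifferential of the Supremum via Finitely Many Limit Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the compactification formula of Correa, Hantoute and López for the subdifferential of the supremum $f$ of an arbitrary family of convex functions on a locally convex space. First, we eliminate the effective domain of $f$ from the formula. On each $n$-dimensional section, a subgradient is built from exact subgradients and domain normals of at most $n+1$ limit functions, taken relative to the affine hull of their common domain. This needs no lower semi-continuity or qualification condition, and the limit functions can be upper limits of sequences of the data. Second, if $f$ is lower semi-continuous on a Fréchet space and the affine hull of its domain is closed, then a subgradient lying in a face of finite dimension $k$ of the subdifferential needs no sections and at most $k+1$ functions of the compactified family. The bound is sharp. The closedness assumption is necessary if the conclusion is to hold for every family with supremum $f$. We apply the formula to convex semi-infinite programming.

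**Keywords** Supremum of convex functions · Subdifferentials · Stone–Čech compactification · Faces · Helly-type theorems · Optimality conditions

**Mathematics Subject Classification** 46N10 · 52A35 · 52A41 · 90C25

## 1 Introduction

Let $f:=\sup_{t\in T}f_t$ be the supremum of convex functions $f_t:X\to\mathbb R\cup\{\pm\infty\}$ on a separated locally convex space $X$. The classical descriptions of $\partial f(x)$ in terms of the data, such as those in [12, 16], ask for a compact index set, upper semi-continuity in $t$, and continuity in $x$. Formulas that dispense with continuity in $x$ were given in [5, 11]. Correa, Hantoute and López [6, Theorem 1] then embedded $T$ in its Stone–Čech compactification $\widehat T$, attached a limit function $f_\gamma$ to each $\gamma\in\widehat T$, and proved for arbitrary families that

$$\partial f(x)=\bigcap_{L\in\mathcal F(x)}\operatorname{co}\Big\{\bigcup_{\gamma\in\widehat T(x)}\partial(f_\gamma+\mathrm I_{L\cap\operatorname{dom}f})(x)\Big\}.\tag{1}$$

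Here $\mathcal F(x)$ consists of the finite-dimensional subspaces containing $x$, and $\widehat T(x)$ of the indices active at $x$. In [7] the same authors removed the requirement that the topology of $T$ be completely regular.

Formula (1) uses only exact subdifferentials, but every term contains $\operatorname{dom}f$, which depends on the whole family. As a result, (1) can be a tautology (Example 1).

Several works replace $\operatorname{dom}f$ by the data. For lower semi-continuous functions, this was done in [8] for compact index sets and by Caro and Hantoute [4, Theorem 12] for arbitrary ones. The formula in [4] uses the original functions and has no sections. However, it involves $\varepsilon$-subdifferentials, a closure and an intersection over $\varepsilon$, so it gives no exact finite representation of a subgradient. Pérez-Aros [14, Section 5.1] obtained exact representations with normal cones to the individual domains. He assumes that $X$ is finite-dimensional, $T$ is compact, the data are upper semi-continuous in $t$, $f^{**}=\sup_tf_t^{**}$, and $\mathrm N_{\operatorname{dom}f}(x)$ contains no lines.

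Two questions remain. Can $\operatorname{dom}f$ be removed from (1) without losing exactness or generality? In infinite dimensions, when is a subgradient generated by finitely many $f_\gamma$'s, with no sections and no closure?

Theorem 1 is our main result. Its first part answers the first question:

$$\partial f(x)=\bigcap_{L\in\mathcal F(x)}\ \bigcup_{\substack{\Gamma\subset\widehat T\\|\Gamma|\le\dim L+1}}\Big(\operatorname{co}\Big\{\bigcup_{\gamma\in\Gamma\cap\widehat T(x)}\partial(f_\gamma+\mathrm I_{L_\Gamma})(x)\Big\}+\sum_{\gamma\in\Gamma}\mathrm N_{L_\Gamma\cap\operatorname{dom}f_\gamma}(x)\Big),\tag{2}$$

whenever $f(x)\in\mathbb R$, where $L_\Gamma$ is the affine hull of $L\cap\bigcap_{\gamma\in\Gamma}\operatorname{dom}f_\gamma$. Each term now involves finitely many functions, and (1) follows from (2). Moreover, the $f_\gamma$'s in (2) may be replaced by upper limits of sequences of data functions (Theorem 3).

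The second part of Theorem 1 shows that the number of indices is governed by the faces of $\partial f(x)$, whatever the dimension of $X$. Under a condition (Q) on $f$ alone, a subgradient in a face of finite dimension $k$ has a representation as in (2) with $L=X$ and $|\Gamma|\le k+1$. For a proper lower semi-continuous $f$ on a Fréchet space, (Q) says only that $\operatorname{aff}(\operatorname{dom}f)$ is closed, so the relative interior of the domain may be empty. In that setting the condition is optimal. If it fails, $f$ is the supremum of a sequence for which no subgradient has a finite representation (Theorem 2).

Reduction to $n+1$ indices in $\mathbb R^n$ through Helly's theorem is an old idea. Under compactness and regularity assumptions, it appears in Levin [13], Ben-Tal, Rosinger and Ben-Israel [2], and Borwein [3]; see also [4, Lemma 5] for finite families. A manuscript on discretization and reduction for suprema is cited in [9]. We have not had access to it, and it may overlap with the finite-dimensional case of Proposition 2 below. When $f$ is continuous at $x$, the bound $k+1$ can be deduced from [6, Theorem 2] and the theorems of Milman and Carathéodory. That argument needs a compact subdifferential, which is not available here. To our knowledge, formula (2), its sequential form, the bound $k+1$ under (Q), and the converse are new.

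Section 2 fixes the notation, and Section 3 contains condition (Q) and three lemmas. Section 4 proves the main theorem, examines its sharpness, and gives the sequential form. Section 5 derives optimality conditions.

## 2 Notation

Throughout, $X$ is a real separated locally convex space. Its dual $X^*$ carries the $w^*$-topology, and $\theta$ denotes the origin of either space. We set $\overline{\mathbb R}:=\mathbb R\cup\{\pm\infty\}$, with $(+\infty)+(-\infty)=+\infty$, and $\mathbb N:=\{1,2,\dots\}$.

The convex, conical convex, affine and linear hulls of a set $A$ are $\operatorname{co}A$, $\operatorname{cone}A$, $\operatorname{aff}A$ and $\operatorname{span}A$, with $\operatorname{cone}\emptyset:=\{\theta\}$. Its closure is $\operatorname{cl}A$, its annihilator is $A^\perp$, and its cardinality is $|A|$. A Minkowski sum with an empty summand is empty. The indicator function $\mathrm I_A$ equals $0$ on $A$ and $+\infty$ elsewhere.

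A *face* of a convex set $A$ is a convex subset $F$ that contains every segment of $A$ whose midpoint is in $F$. We write $\operatorname{ext}_kA$ for the union of the faces of dimension at most $k$. Thus $\operatorname{ext}_0A$ is the set of extreme points.

A function $g:X\to\overline{\mathbb R}$ is convex if its epigraph $\operatorname{epi}g\subset X\times\mathbb R$ is convex. We use $[g\le r]$ and $[g<r]$ for sublevel sets and put $\operatorname{dom}g:=[g<+\infty]$. The function is *proper* if $\operatorname{dom}g\ne\emptyset$ and $g>-\infty$. Its conjugate is $g^*(x^*):=\sup_X(x^*-g)$, and "lsc" means lower semi-continuous. For $g(x)\in\mathbb R$ and $\varepsilon\ge0$,

$$\partial_\varepsilon g(x):=\{x^*\in X^*: g(z)\ge g(x)+\langle x^*,z-x\rangle-\varepsilon\ \text{ for all }z\in X\}.$$

This set is taken to be empty if $g(x)\notin\mathbb R$. Finally, $\partial g:=\partial_0g$ and $\mathrm N_A:=\partial\mathrm I_A$.

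## 3 Preliminary Results

For a proper convex function $f$, let

$$Y_f:=\operatorname{span}(\operatorname{dom}f-\operatorname{dom}f)$$

be the subspace parallel to $\operatorname{aff}(\operatorname{dom}f)$. Since $\operatorname{dom}f-\operatorname{dom}f$ is convex and symmetric, it is absorbing in $Y_f$. We consider the following condition.

**(Q)** *The subspace $Y_f$ is closed and, for each $x^*\in X^*$, there is $r\in\mathbb R$ such that $[f-x^*\le r]-[f-x^*\le r]$ is a neighborhood of $\theta$ in $Y_f$.*

This condition is unaffected by translations and by the addition of continuous affine functions. It holds if $\operatorname{aff}(\operatorname{dom}f)$ is closed and the restriction of $f$ to it is finite and continuous at some point. In particular, it always holds in finite dimensions.

In Fréchet spaces, (Q) is a condition of Attouch–Brezis type [1]. The proof is the standard open mapping argument (cf. [17, Section 1.3]). Recall that a space is *barrelled* if each closed, convex, symmetric, absorbing subset is a neighborhood of $\theta$.

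**Proposition 1** *Let $f$ be a proper lsc convex function on a Fréchet space $X$. The following are equivalent:* (i) *$f$ satisfies* (Q); (ii) *$Y_f$ is closed;* (iii) *$Y_f$ is barrelled.*

*Proof* The implication (i)⇒(ii) is trivial, and (ii)⇒(iii) follows from Baire's theorem.

Assume (iii) and, after a translation, that $\theta\in\operatorname{dom}f$. Fix $x^*\in X^*$ and a decreasing base $(U_n)$ of closed, convex, symmetric neighborhoods of $\theta$. Put

$$C:=[f-x^*\le f(\theta)+1],\qquad B_n:=(C\cap U_n)-(C\cap U_n).$$

All small positive multiples of a point of $\operatorname{dom}f$ belong to $C\cap U_n$, so the convex symmetric set $B_n$ is absorbing in $Y_f$. By (iii), $\operatorname{cl}B_n$ is a neighborhood of $\theta$ in $\operatorname{cl}Y_f$.

Given $y\in\frac12\operatorname{cl}B_1$, we can therefore choose successively $c_n,c_n'\in C\cap U_n$ with

$$y-\sum_{i\le n}2^{-i}(c_i-c_i')\in2^{-n-1}\operatorname{cl}B_{n+1}\subset U_{n+1}.$$

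The series $\sum2^{-i}c_i$ and $\sum2^{-i}c_i'$ are Cauchy. Their sums lie in $C$, because $C$ is closed, convex and contains $\theta$. Hence $\frac12\operatorname{cl}B_1\subset C-C\subset Y_f$. This shows that $Y_f=\operatorname{cl}Y_f$ and proves (Q). □

The next lemma is a form of the sandwich theorem that allows improper functions.

**Lemma 1** *Let $h_1,\dots,h_p:Y\to\overline{\mathbb R}$ be convex functions on a locally convex space $Y$, and let $h:=\max_ih_i$. Assume that $\inf h=0$ and that $[h\le r]-[h\le r]$ is a neighborhood of $\theta$ for some $r\in\mathbb R$. Then there are numbers $\lambda_i\ge0$ and continuous affine functions $a_i$ on $Y$ such that*

$$\sum_i\lambda_i=1,\qquad\sum_ia_i=0,\qquad a_i(z)\le\lambda_i\rho\quad\text{for all }(z,\rho)\in\operatorname{epi}h_i.\tag{3}$$

*Proof* Let $C:=[h\le r]$, and define the convex function

$$v(y_1,\dots,y_p):=\inf_{z\in Y}\max_ih_i(z+y_i).$$

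If $y_i=(c_i-c_i')/p$ with $c_i,c_i'\in C$, then $z:=\frac1p\sum_jc_j'$ satisfies $z+y_i\in C$ for all $i$. Thus $v\le r$ near the origin, where $v$ vanishes. Consequently, $v$ is proper, is continuous at the origin, and has a subgradient $(u_1^*,\dots,u_p^*)$ there. This gives

$$\sum_i\langle u_i^*,w_i-z\rangle\le\max_ih_i(w_i)\quad\text{for all }z,w_1,\dots,w_p\in Y.$$

Fixing $w_i\in C$ and varying $z$, we get $\sum_iu_i^*=\theta$. Hence the nonempty convex set

$$\Big\{\Big(\rho_i-\sum_j\langle u_j^*,w_j\rangle\Big)_{i\le p}:(w_i,\rho_i)\in\operatorname{epi}h_i\text{ for all }i\Big\}$$

misses the open negative orthant of $\mathbb R^p$. By separation, there are $\lambda_i\ge0$ with sum $1$ such that $\sum_i(\lambda_i\rho_i-\langle u_i^*,w_i\rangle)\ge0$ for all these $(w_i,\rho_i)$. So the numbers

$$\beta_i:=\inf\{\lambda_i\rho-\langle u_i^*,w\rangle:(w,\rho)\in\operatorname{epi}h_i\}$$

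are finite and have a nonnegative sum. Take $a_i:=u_i^*+\beta_i-\frac1p\sum_j\beta_j$. □

**Lemma 2** *Let $f$ be a proper convex function satisfying* (Q), *with $Y_f$ of finite codimension. Let $x\in\operatorname{dom}f$ and $x^*\in X^*$, and let $g_1,\dots,g_p\le f$ be convex functions such that*

$$g:=\max_ig_i\ge f(x)+\langle x^*,\cdot-x\rangle.$$

*Put $M:=\operatorname{aff}(\operatorname{dom}g)$. Then there are a nonempty set $J\subset\{i:g_i(x)=f(x)\}$ and numbers $\lambda_i>0$, $i\in J$, with sum $1$, such that*

$$x^*\in\sum_{i\in J}\lambda_i\partial(g_i+\mathrm I_M)(x)+\sum_{i\notin J}\mathrm N_{M\cap\operatorname{dom}g_i}(x).$$

*Proof* We may assume that $x=\theta$, $x^*=\theta$ and $f(\theta)=0$. Then $g\ge0=g(\theta)$, and $M$ is a linear subspace containing $Y_f$. Choose $z_1,\dots,z_q\in\operatorname{dom}g$, with $q\ge0$, such that $M=Y_f\oplus\operatorname{span}\{z_1,\dots,z_q\}$. This sum is topological because $Y_f$ is closed.

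For large $r$, the convex set $[g\le r]-[g\le r]$ contains the points $\pm z_j$ and, by (Q), a neighborhood of $\theta$ in $Y_f$. It is therefore a neighborhood of $\theta$ in $M$, and Lemma 1 applies to the restrictions $g_i|_M$.

Since $g_i(\theta)\le0$, (3) gives $a_i(\theta)\le0$ for all $i$, and hence $a_i(\theta)=0$. Extend $a_1,\dots,a_{p-1}$ to $u_1^*,\dots,u_{p-1}^*\in X^*$, and put $u_p^*:=-\sum_{i<p}u_i^*$, which extends $a_p$.

Let $J:=\{i:\lambda_i>0\}$. For $i\in J$, (3) says that $g_i\ge u_i^*/\lambda_i$ on $M$. So $g_i(\theta)=0$ and $u_i^*\in\lambda_i\partial(g_i+\mathrm I_M)(\theta)$. For $i\notin J$, it says that $u_i^*\in\mathrm N_{M\cap\operatorname{dom}g_i}(\theta)$. The conclusion follows from $\sum_iu_i^*=\theta$. □

We shall also need a Helly-type lemma in the spirit of [2, 3, 13]. The convex sets in it need be neither open nor closed.

**Lemma 3** *Let $K$ be a nonempty compact space and $m\ge1$. Let $D_\gamma\subset\mathbb R^m$, $\gamma\in K$, be convex sets containing $\theta$, such that $\{\gamma:w\in D_\gamma\}$ is open for each $w\in\mathbb R^m$. If a convex set $W$ misses $\bigcap_{\gamma\in K}D_\gamma$, then it misses $\bigcap_{\gamma\in\Gamma}D_\gamma$ for some $\Gamma\subset K$ with $|\Gamma|\le m$.*

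*Proof* Suppose not. Then the open sets $\{\gamma:w\in D_\gamma\}^m$, $w\in W$, cover $K^m$. Hence there is a finite set $P\subset W$ that meets every intersection $D_{\gamma_1}\cap\dots\cap D_{\gamma_m}$.

The sets $\operatorname{co}P$ and $\operatorname{co}(\{\theta\}\cup(P\cap D_\gamma))$, $\gamma\in K$, form a finite family in which any $m+1$ or fewer members intersect. By Helly's theorem [15, Theorem 21.6], they all have a common point. That point lies in $W\cap\bigcap_\gamma D_\gamma$, a contradiction. □

## 4 Reduction Approach

Let $f_t:X\to\overline{\mathbb R}$, $t\in T\neq\emptyset$, be convex, and let $f:=\sup_tf_t$. We fix a compact Hausdorff space $\widehat T$ and a mapping $\mathfrak d:T\to\widehat T$ with dense range. The main example is the Stone–Čech compactification used in [6, 7], for any topology on $T$. Following [6], we define

$$f_\gamma(z):=\limsup_{\mathfrak d(t)\to\gamma}f_t(z)=\inf_U\ \sup\{f_t(z):\mathfrak d(t)\in U\},\qquad\gamma\in\widehat T,\tag{4}$$

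where $U$ runs over the open neighborhoods of $\gamma$.

Each $f_\gamma$ is convex, being the infimum of a downward directed family of convex functions. By (4), the mapping $\gamma\mapsto f_\gamma(z)$ is upper semi-continuous for every $z\in X$. We shall use this also at points outside $\operatorname{dom}f$. Since $f_t\le f_{\mathfrak d(t)}$ and $f_\gamma\le f$, compactness gives

$$f=\max_{\gamma\in\widehat T}f_\gamma,\qquad\operatorname{dom}f=\bigcap_{\gamma\in\widehat T}\operatorname{dom}f_\gamma.\tag{5}$$

If $T$ is compact Hausdorff and all the mappings $t\mapsto f_t(z)$, $z\in X$, are upper semi-continuous, we may take $\widehat T=T$. Then (4) returns the original functions.

For $\Gamma\subset\widehat T$, let $f_\Gamma:=\sup_{\gamma\in\Gamma}f_\gamma$. When $f(x)\in\mathbb R$, let $\Gamma(x):=\{\gamma\in\Gamma:f_\gamma(x)=f(x)\}$. If $\Gamma$ is finite and $L$ is a linear subspace containing $x$, we put

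$$L_\Gamma:=\operatorname{aff}\Big(L\cap\bigcap_{\gamma\in\Gamma}\operatorname{dom}f_\gamma\Big),$$

$$S_\Gamma(x;L):=\operatorname{co}\Big\{\bigcup_{\gamma\in\Gamma(x)}\partial(f_\gamma+\mathrm I_{L_\Gamma})(x)\Big\}+\sum_{\gamma\in\Gamma}\mathrm N_{L_\Gamma\cap\operatorname{dom}f_\gamma}(x).\tag{6}$$

For $\gamma\in\Gamma$ we have $L\cap\operatorname{dom}f\subset L\cap\operatorname{dom}f_\Gamma\subset L_\Gamma\cap\operatorname{dom}f_\gamma$. Adding subgradient inequalities therefore gives

$$S_\Gamma(x;L)\subset\operatorname{co}\Big\{\bigcup_{\gamma\in\Gamma(x)}\partial(f_\gamma+\mathrm I_{L\cap\operatorname{dom}f})(x)\Big\}\subset\partial(f+\mathrm I_L)(x)\tag{7}$$

and

$$S_\Gamma(x;X)\subset\partial f_\Gamma(x).\tag{8}$$

We can now state the main result. By (7), its first assertion implies (1).

**Theorem 1** *Let $\{f_t,\ t\in T\}$ be any nonempty family of extended real-valued convex functions, let $f=\sup_tf_t$, and let $f(x)\in\mathbb R$.*

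(a) *For each $L\in\mathcal F(x)$, the set $\partial(f+\mathrm I_L)(x)$ is the union of the sets $S_\Gamma(x;L)$ with $|\Gamma|\le\dim L+1$. Consequently,*

$$\partial f(x)=\bigcap_{L\in\mathcal F(x)}\ \bigcup_{\Gamma\subset\widehat T,\ |\Gamma|\le\dim L+1}S_\Gamma(x;L).\tag{9}$$

(b) *Assume that $f$ is proper and satisfies* (Q). *Then, for every integer $k\ge0$,*

$$\operatorname{cl}\big(\operatorname{ext}_k\partial f(x)\big)\subset\bigcup_{\Gamma\subset\widehat T,\ |\Gamma|\le k+1}S_\Gamma(x;X)\subset\partial f(x).\tag{10}$$

*In particular,* (10) *holds if $X$ is a Fréchet space, $f$ is proper and lsc, and $\operatorname{aff}(\operatorname{dom}f)$ is closed.*

The proof rests on a reduction result for the conjugate. For a proper $f$ and $x^*\in\operatorname{dom}f^*$, the function $g:=f-x^*+f^*(x^*)$ has infimum $0$. Consider the linear space

$$\mathcal A_f(x^*):=\{a:X\to\mathbb R\text{ continuous and affine}:\ |a|\le cg\text{ for some }c>0\}.$$

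It contains no nonzero constant, so its elements are determined by their linear parts. In particular, $\dim\mathcal A_f(x^*)\le n$ when $\dim X=n$.

If $x^*\in\partial f(x)$, then $g(x)=0$. Each $a\in\mathcal A_f(x^*)$ then has the form $\langle u^*,\cdot-x\rangle$ with $x^*\pm c^{-1}u^*\in\partial f(x)$. Such a $u^*$ is parallel to every face of $\partial f(x)$ containing $x^*$. Therefore

$$x^*\in\operatorname{ext}_k\partial f(x)\quad\Longrightarrow\quad\dim\mathcal A_f(x^*)\le k.\tag{11}$$

**Proposition 2** *Assume that $f$ is proper and satisfies* (Q). *Let $x^*\in\operatorname{dom}f^*$ be such that $k:=\dim\mathcal A_f(x^*)$ is finite. Then $Y_f$ has codimension at most $k$, and there is $\Gamma\subset\widehat T$ with $|\Gamma|\le k+1$ such that*

$$(f_\Gamma)^*(x^*)=f^*(x^*).$$

*Proof* Translating, and subtracting one continuous affine function from all the data, we may assume that $\theta\in\operatorname{dom}f$, $x^*=\theta$ and $\inf f=0$. Since $f_\Gamma\le f$, we must find $\Gamma$ with $f_\Gamma\ge0$.

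Write $Y:=Y_f=\operatorname{span}(\operatorname{dom}f)$, and let $\mathcal A$ be the space of restrictions to $Y$ of the elements of $\mathcal A_f(\theta)$. The kernel of the restriction mapping is $Y^\perp$. Thus

$$k=d+m,\qquad\text{where } d:=\dim\mathcal A,\quad m:=\dim Y^\perp.$$

As $Y$ is closed, $\dim(X/Y)=m$. We first select $d+1$ indices that suffice on $Y$, and then $m$ more that deal with the rest of $X$.

*Step 1: there is $\Gamma_0\subset\widehat T$ with $|\Gamma_0|\le d+1$ and $f_{\Gamma_0}\ge0$ on $Y$.*

The sets $G_z:=\{\gamma:f_\gamma(z)\ge0\}$, $z\in Y$, are compact, and they are nonempty by (5). Consider the closed subsets of $\widehat T$ that meet every $G_z$. By compactness, the intersection of a chain of such sets is again such a set. Zorn's lemma gives a minimal one, $\Gamma_0$, and $f_{\Gamma_0}\ge0$ on $Y$.

Suppose that $\Gamma_0$ contains $p:=d+2$ distinct points. Take pairwise disjoint open neighborhoods $U_1,\dots,U_p$ of them, and define

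$$K_i:=\Gamma_0\setminus\bigcup_{j\ne i}U_j,\qquad h_i:=f_{K_i}|_Y.$$

The sets $K_i$ cover $\Gamma_0$, so $0\le\max_ih_i\le f$ on $Y$. By (Q), Lemma 1 applies and gives $\lambda_i$ and $a_i$ satisfying (3). For $z\in\operatorname{dom}f$ we have $(z,f(z))\in\operatorname{epi}h_i$ for every $i$, whence

$$a_i(z)\le\lambda_if(z)\le f(z),\qquad-a_i(z)=\sum_{j\ne i}a_j(z)\le(1-\lambda_i)f(z)\le f(z).$$

By the Hahn–Banach theorem, $a_i\in\mathcal A$.

The $d+2$ vectors $(a_i,\lambda_i)$ of $\mathcal A\times\mathbb R$ are thus linearly dependent. We can write $\sum_i\alpha_i(a_i,\lambda_i)=0$ with $\max_i\alpha_i=\alpha_j=1$ for some $j$. The numbers $\mu_i:=1-\alpha_i\ge0$ then satisfy

$$\sum_{i\ne j}\mu_ia_i=0,\qquad\sum_{i\ne j}\mu_i\lambda_i=1.$$

By minimality, the compact set $\Gamma_0\setminus U_j$ misses $G_z$ for some $z\in Y$. Upper semi-continuity provides a real $\rho<0$ with $f_\gamma(z)\le\rho$ for all $\gamma\in\Gamma_0\setminus U_j$. Hence $h_i(z)\le\rho$ for $i\ne j$, and (3) gives

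$$0=\sum_{i\ne j}\mu_ia_i(z)\le\rho\sum_{i\ne j}\mu_i\lambda_i=\rho<0.$$

This contradiction completes Step 1. If $m=0$, the proof is finished, so assume that $m\ge1$.

*Step 2: if $\pi:X\to X/Y$ is the quotient mapping, the convex sets $D_\gamma:=\pi(\operatorname{dom}f_\gamma)$ have intersection $\{\theta\}$.*

Each $D_\gamma$ contains $\theta$. For $v\in X$, the set

$$\{\gamma:\pi(v)\in D_\gamma\}=\bigcup_{y\in Y}\{\gamma:f_\gamma(v+y)<+\infty\}\tag{12}$$

is a union of open sets. Suppose that $\pi(v)$ belongs to every $D_\gamma$. By compactness, there are $y_1,\dots,y_N\in Y$ such that each $\operatorname{dom}f_\gamma$ contains one of the points $v+y_j$.

Choose $s>0$ so small that, for all $j$, we have $-Nsy_j=c_j-c_j'$ with $c_j,c_j'\in\operatorname{dom}f$. Then $z:=\frac1N\sum_jc_j'\in Y$ satisfies $z-sy_j\in\operatorname{dom}f$ for all $j$. The point

$$\frac{z+sv}{1+s}=\frac1{1+s}(z-sy_j)+\frac s{1+s}(v+y_j)$$

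does not depend on $j$, so it belongs to every $\operatorname{dom}f_\gamma$. By (5), it belongs to $\operatorname{dom}f\subset Y$. Hence $v\in Y$.

*Step 3: conclusion.*

By Step 1, the convex set $W:=\pi([f_{\Gamma_0}<0])$ does not contain $\theta$. By Step 2, (12) and Lemma 3, there is $\Gamma_1\subset\widehat T$ with $|\Gamma_1|\le m$ such that $W$ misses $\bigcap_{\gamma\in\Gamma_1}D_\gamma$. Thus $f_{\Gamma_1}(z)=+\infty$ whenever $f_{\Gamma_0}(z)<0$. The set $\Gamma:=\Gamma_0\cup\Gamma_1$ has at most $d+1+m=k+1$ elements, and $f_\Gamma\ge0$ on $X$. □

*Proof (of Theorem 1)* (b) The second inclusion in (10) is contained in (7). For the first, let $x^*$ be the limit of a net $(x_\alpha^*)\subset\operatorname{ext}_k\partial f(x)$. By (11) and Proposition 2, $Y_f$ has finite codimension, and there are $\gamma_{\alpha,0},\dots,\gamma_{\alpha,k}\in\widehat T$ with

$$\max_if_{\gamma_{\alpha,i}}\ge f(x)+\langle x_\alpha^*,\cdot-x\rangle.$$

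Passing to a subnet, assume that $\gamma_{\alpha,i}\to\gamma_i$ for each $i$. Upper semi-continuity gives

$$\max_{0\le i\le k}f_{\gamma_i}\ge f(x)+\langle x^*,\cdot-x\rangle.\tag{13}$$

Lemma 2 now yields $x^*\in S_\Gamma(x;X)$ for $\Gamma:=\{\gamma_0,\dots,\gamma_k\}$. The last sentence of (b) follows from Proposition 1.

(a) Let $x^*\in\partial(f+\mathrm I_L)(x)$. Then $f|_L$ is proper, and it satisfies (Q) because $L$ is finite-dimensional. Construction (4) commutes with restriction to $L$. So (b), applied in $L$ with $k=\dim L$, decomposes $x^*|_L$ as in (6), with $|\Gamma|\le\dim L+1$.

Extend each functional in this decomposition to $X$. We obtain

$$x^*\in S_\Gamma(x;L)+L^\perp=S_\Gamma(x;L),$$

since the normal cones in (6) contain $L^\perp$. The opposite inclusion is (7). Finally, (9) follows from $\partial f(x)=\bigcap_{L\in\mathcal F(x)}\partial(f+\mathrm I_L)(x)$. □

When the domain of $f$ spans $X$ affinely, no indicator function is added to the $f_\gamma$'s.

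**Corollary 1** *Let $X$ be a Fréchet space, and assume that $f$ is proper and lsc with $\operatorname{aff}(\operatorname{dom}f)=X$. If $x^*\in\operatorname{cl}(\operatorname{ext}_k\partial f(x))$, then*

$$x^*\in\sum_{i=1}^p\lambda_i\partial f_{\gamma_i}(x)+\sum_{i=p+1}^q\mathrm N_{\operatorname{dom}f_{\gamma_i}}(x)$$

*for some $1\le p\le q\le k+1$, some $\gamma_1,\dots,\gamma_q\in\widehat T$ with $\gamma_1,\dots,\gamma_p\in\widehat T(x)$, and some $\lambda_i>0$ with sum $1$. In particular, every $w^*$-limit of extreme points of $\partial f(x)$ belongs to $\partial f_\gamma(x)$ for a single $\gamma\in\widehat T(x)$.*

*Proof* Apply Lemma 2 to (13), and note that $M=X$. □

Proposition 2 also covers approximate subgradients.

**Corollary 2** *For any family of convex functions, any $x$ with $f(x)\in\mathbb R$, and any $\varepsilon\ge0$,*

$$\partial_\varepsilon f(x)=\bigcap_{L\in\mathcal F(x)}\ \bigcup_{\substack{\Gamma\subset\widehat T,\ |\Gamma|\le\dim L+1\\f_\Gamma(x)\ge f(x)-\varepsilon}}\partial_{\varepsilon+f_\Gamma(x)-f(x)}(f_\Gamma+\mathrm I_L)(x).$$

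*Proof* Put $\ell:=f(x)-\varepsilon+\langle x^*,\cdot-x\rangle$. Then $x^*$ belongs to the left-hand side if and only if $f\ge\ell$. It belongs to the right-hand side if and only if, for each $L$, we have $f_\Gamma\ge\ell$ on $L$ for some $\Gamma$ with $|\Gamma|\le\dim L+1$. These conditions are equivalent by Proposition 2, applied in $L$. □

The following example shows that the bound $k+1$ is attained for every $k$, and that non-active limit functions cannot be left out.

*Example 1* Let $X=\ell^2$, with unit vectors $e_i$. Let $T:=\{0\}\cup\mathbb N^2$ be discrete, let $\widehat T=\beta T$, and define

$$f_0:=0,\qquad f_{(i,n)}(z):=nz_i-1.$$

Then $f$ is the indicator function of $-\ell^2_+$, and $\partial f(\theta)=\ell^2_+$. The only active index at $\theta$ is $0$, so (1) merely says that $\partial f(\theta)=\bigcap_L\partial(f+\mathrm I_L)(\theta)$. The domain of $f$ has empty relative interior, but it spans $X$, so Corollary 1 applies.

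Let $R_i:=\operatorname{cl}(\{i\}\times\mathbb N)\setminus T$. These subsets of $\beta T$ are nonempty and pairwise disjoint. For $\gamma\in R_i$ we have $\operatorname{dom}f_\gamma=\{z:z_i\le0\}$, whose normal cone at $\theta$ is $\mathbb R_+e_i$.

Take $x^*\in\ell^2_+$ with exactly $k$ nonzero coordinates, so that $x^*\in\operatorname{ext}_k\partial f(\theta)$. If $x^*\in S_\Gamma(\theta;X)$, then $0\in\Gamma$, and $f_\Gamma(\tau e_i)\ge\tau x_i^*$ for all $\tau>0$ by (8). But for $\gamma\notin R_i$ we have $f_\gamma(\tau e_i)\le0$ when $\tau>0$ is small. So $\Gamma$ meets $R_i$ whenever $x_i^*>0$, and $|\Gamma|\ge k+1$. The same construction in $\mathbb R^k$ shows that $\dim L+1$ is optimal in (9).

*Remark 1* (i) The face in Theorem 1(b) has to be finite-dimensional, even if $f$ is continuous. On $X=c_0$, take $f_n(z):=z_n$, $\widehat T=\beta\mathbb N$ and $x^*:=(2^{-n})_n\in\partial f(\theta)$. If $\Gamma$ is finite and nonempty and $i\in\mathbb N\setminus\Gamma$, then $f_\Gamma(e_i)=f_\Gamma(\theta)=0<\langle x^*,e_i\rangle$. Hence $x^*\notin\partial f_\Gamma(\theta)$.

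(ii) One cannot replace $L_\Gamma$ by $L$ in (6). For the indicator functions of two closed discs in $\mathbb R^2$ that meet only at $\theta$, we have $\partial f(\theta)=\mathbb R^2$, while the sum of the two normal cones is a line.

We show next that the closedness of $\operatorname{aff}(\operatorname{dom}f)$ is necessary for each individual function $f$.

**Theorem 2** *Let $f$ be a proper lsc convex function on a Fréchet space $X$, and assume that $\operatorname{aff}(\operatorname{dom}f)$ is not closed. Then $f$ is the supremum of a sequence of proper lsc convex functions $f_n$ such that, with $\widehat T=\beta\mathbb N$,*

$$S_\Gamma(x;X)=\partial f_\Gamma(x)=\emptyset\quad\text{for all }x\in\operatorname{dom}f\text{ and all finite }\Gamma\subset\widehat T.$$

*Proof* We use a gliding-hump construction to find infinitely many directions independent of $Y:=Y_f$. By Proposition 1, there is a convex symmetric set $B\subset Y$, closed and absorbing in $Y$, which is not a neighborhood of $\theta$ in $Y$. Let $(U_j)$ be a decreasing base of closed, convex, symmetric neighborhoods of $\theta$ in $X$.

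We define $v_j\in Y$ and $u_j^*\in X^*$ by induction. Given those with $i<j$, let $N:=Y\cap\bigcap_{i<j}\ker u_i^*$. This subspace has a finite-dimensional topological complement $P$ in $Y$, and $B\cap P$ is a neighborhood of $\theta$ in $P$. Since $B$ is convex, $B\cap N$ cannot be a neighborhood of $\theta$ in $N$. Choose $r_j\ge j$ with $j^2v_i\in r_jB$ for all $i<j$, and then choose

$$v_j\in(N\cap2^{-j}U_j)\setminus r_jB.$$

Separation in $Y$ and extension to $X$ give $u_j^*\in X^*$ with $\langle u_j^*,v_j\rangle=1$ and $|u_j^*|\le1$ on $r_jB$. By construction, $u_j^*\to\theta$ pointwise on $Y$, and

$$|\langle u_j^*,v_i\rangle|\le j^{-2}\ \text{ for }i<j,\qquad\langle u_j^*,v_i\rangle=0\ \text{ for }i>j.$$

Let $\nu:\mathbb N\to\mathbb N$ take every value infinitely often, and set

$$w(s):=\sum_js_{\nu(j)}v_j,\qquad s\in[-1,1]^{\mathbb N}.$$

The series converges uniformly, so $w$ is affine and continuous for the product topology. Moreover, $|\langle u_j^*,w(s)\rangle-s_{\nu(j)}|\le1/j$. If $w(s)\in Y$, it follows that $s_{\nu(j)}\to0$, and so $s=0$. Consequently,

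$$\text{for each }z\in X,\text{ at most one }s\in[0,1]^{\mathbb N}\text{ satisfies }z-w(s)\in\operatorname{dom}f.\tag{14}$$

Now define

$$f_n(z):=\min\Big\{f(z-w(s))-\sum_i2^{-i}\sqrt{s_i}\ :\ s\in[0,1]^{\mathbb N},\ s_n=0\Big\}.$$

We are minimizing a jointly convex and lsc function over a compact convex set. Hence $f_n$ is convex, lsc and proper.

By (14), $f_n=f$ on $\operatorname{dom}f$ for all $n$. If $z\notin\operatorname{dom}f$, then the point $s$ in (14) either does not exist or has some $s_n>0$. In both cases $f_n(z)=+\infty$ for some $n$. Therefore $\sup_nf_n=f$.

Let $\Gamma\subset\beta\mathbb N$ be finite and nonempty, and let $x\in\operatorname{dom}f$, so that $f_\Gamma(x)=f(x)$. Choose $i\in\mathbb N\setminus\Gamma$. By (4), $f_\Gamma\le\sup_{n\ne i}f_n$. Taking $s=\tau e_i$, where $e_i$ is the $i$-th unit sequence, we obtain

$$f_\Gamma(x+\tau w(e_i))\le f_\Gamma(x)-2^{-i}\sqrt\tau\qquad\text{for }0<\tau\le1.$$

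Thus $\partial f_\Gamma(x)=\emptyset$, and $S_\Gamma(x;X)=\emptyset$ by (8). □

Theorems 1 and 2, together with (8), give the following characterization.

**Corollary 3** *Let $f$ be a proper lsc convex function on a Fréchet space, and let $x^*$ lie in a face of $\partial f(x)$ of finite dimension $k$. The following are equivalent.*

(i) *The set $\operatorname{aff}(\operatorname{dom}f)$ is closed.*

(ii) *For every family of convex functions with supremum $f$, and every choice of $\widehat T$, there is $\Gamma\subset\widehat T$ with $|\Gamma|\le k+1$ and $x^*\in S_\Gamma(x;X)$.*

(iii) *For every sequence of proper lsc convex functions with supremum $f$, there is a finite $\Gamma\subset\beta\mathbb N$ with $x^*\in\partial f_\Gamma(x)$.*

We end the section by removing the compactification from (9). For a sequence $\sigma=(t_j)\in T^{\mathbb N}$, let

$$f_\sigma:=\limsup_{j\to\infty}f_{t_j}.$$

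This is a convex minorant of $f$. For $T=\mathbb N$, the upper limit of the whole family is used in [7, 10]. Definition (6) makes sense for finite sets $\Gamma\subset T^{\mathbb N}$, and (7) and (8) remain valid for them.

**Lemma 4** *Let $\mathcal U$ be an ultrafilter on a set $I$, and let $C_i\subset\mathbb R^n$, $i\in I$, be convex. Assume that $\{i:z\notin C_i\}\in\mathcal U$ for each $z\in\mathbb R^n$. Then there is a countable family $\mathcal V\subset\mathcal U$ such that each of these sets contains a member of $\mathcal V$.*

*Proof* We use induction on $n$, the case $n=0$ being trivial. Let $Z$ be the set of points $z$ such that $\{i:C_i\cap O\ne\emptyset\}\in\mathcal U$ for every open set $O\ni z$.

Suppose that $Z$ contains $n+1$ affinely independent points, with barycenter $b$. They have neighborhoods such that any convex set meeting all of them contains $b$. Then $\{i:b\in C_i\}\in\mathcal U$, contrary to the assumption. So $Z$ lies in an affine hyperplane $H$.

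For the points of $H$, apply the induction hypothesis to the sets $C_i\cap H$. For the points outside $Z$, take those sets $\{i:C_i\cap O=\emptyset\}$ that belong to $\mathcal U$, where $O$ runs over a countable base of $\mathbb R^n$. □

**Theorem 3** *For any nonempty family of extended real-valued convex functions and any $x$ with $f(x)\in\mathbb R$,*

$$\partial f(x)=\bigcap_{L\in\mathcal F(x)}\ \bigcup_{\Gamma\subset T^{\mathbb N},\ |\Gamma|\le\dim L+1}S_\Gamma(x;L).$$

*Proof* The inclusion "⊃" follows from (7). Conversely, let $x^*\in\partial f(x)$ and $L\in\mathcal F(x)$. Put $n:=\dim L$ and $\ell:=f(x)+\langle x^*,\cdot-x\rangle$.

Give $T$ the discrete topology. Then $\widehat T=\beta T$ is the space of ultrafilters on $T$, and $f_\gamma(z)$ is the limit of $f_t(z)$ along $\gamma$. By Proposition 2, applied in $L$, there are $\gamma_0,\dots,\gamma_n$ with $\max_if_{\gamma_i}\ge\ell$ on $L$.

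Let $\mathcal U$ be an ultrafilter on $T^{n+1}$ containing all the products $A_0\times\dots\times A_n$ with $A_i\in\gamma_i$. For each $q\in\mathbb N$, Lemma 4 applies to the convex sets

$$\{z\in L:\max_if_{t_i}(z)<\ell(z)-1/q\},\qquad(t_0,\dots,t_n)\in T^{n+1}.$$

List the members of all the resulting countable families as $V_1,V_2,\dots$, and pick $(t_0^j,\dots,t_n^j)\in V_1\cap\dots\cap V_j$. For every $z\in L$ and every $q$, we then have $\max_if_{t_i^j}(z)\ge\ell(z)-1/q$ for all large $j$.

The sequences $\sigma_i:=(t_i^j)_j$ therefore satisfy $\max_if_{\sigma_i}\ge\ell$ on $L$. Apply Lemma 2 in $L$, and extend the functionals as in the proof of Theorem 1(a). This gives $x^*\in S_\Gamma(x;L)$ with $\Gamma=\{\sigma_0,\dots,\sigma_n\}$. □

*Remark 2* Sequences do not suffice in Theorem 1(b). Let $X=C([0,\omega_1])$, where $\omega_1$ is the first uncountable ordinal, and let $f_t(z):=z(t)$ for $t<\omega_1$. Then $\partial f(\theta)$ is the set of Radon probability measures, and the Dirac measure $\delta_{\omega_1}$ is one of its extreme points. The terms of finitely many sequences are bounded by some $\alpha<\omega_1$. The corresponding functions $f_\sigma$ vanish at the characteristic function of $]\alpha,\omega_1]$, where $\delta_{\omega_1}$ takes the value $1$.

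## 5 An Application to Optimality Conditions

Consider the convex semi-infinite problem

$$(\mathcal P):\qquad\inf\{f_0(x):f_t(x)\le0,\ t\in T\},$$

where $0\notin T$ and all the functions are proper and convex on $\mathbb R^n$. Let $f:=\sup_{t\in T}f_t$ and, for a feasible point $x$, let $\widehat A(x):=\{\gamma\in\widehat T:f_\gamma(x)=0\}$.

The conditions in [6, Theorem 3 and Corollary 5] involve $\operatorname{dom}f$. The following Fritz John condition involves at most $n+1$ functions and their own domains.

**Theorem 4** *If $\bar x\in\operatorname{dom}f_0$ solves $(\mathcal P)$, then there is $\Gamma\subset\widehat T\cup\{0\}$ with $|\Gamma|\le n+1$ such that*

$$\theta\in\operatorname{co}\Big\{\bigcup_{\gamma\in\Gamma\cap(\widehat A(\bar x)\cup\{0\})}\partial(f_\gamma+\mathrm I_M)(\bar x)\Big\}+\sum_{\gamma\in\Gamma}\mathrm N_{M\cap\operatorname{dom}f_\gamma}(\bar x),\tag{15}$$

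*where $M:=\operatorname{aff}\big(\bigcap_{\gamma\in\Gamma}\operatorname{dom}f_\gamma\big)$.*

*Proof* The function $\max\{f_0-f_0(\bar x),f\}$ attains its minimum value $0$ at $\bar x$. Adjoin $0$ to $\widehat T$ as an isolated point, and apply Theorem 1(a) with $L=\mathbb R^n$ to the family $\{f_0-f_0(\bar x);\ f_t,\ t\in T\}$. □

Under the strong Slater condition, at most $n$ limit constraints are needed.

**Corollary 4** *Assume that $f(x_0)<0$ for some $x_0\in\operatorname{dom}f_0$. A feasible point $\bar x\in\operatorname{dom}f_0$ solves $(\mathcal P)$ if and only if there is $\Gamma\subset\widehat T$ with $|\Gamma|\le n$ such that*

$$\theta\in\partial(f_0+\mathrm I_M)(\bar x)+\operatorname{cone}\Big\{\bigcup_{\gamma\in\Gamma\cap\widehat A(\bar x)}\partial(f_\gamma+\mathrm I_M)(\bar x)\Big\}+\sum_{\gamma\in\Gamma}\mathrm N_{M\cap\operatorname{dom}f_\gamma}(\bar x),\tag{16}$$

*where $M:=\operatorname{aff}\big(\operatorname{dom}f_0\cap\bigcap_{\gamma\in\Gamma}\operatorname{dom}f_\gamma\big)$. If $\operatorname{dom}f_0\cap\operatorname{dom}f$ has nonempty interior, then $M=\mathbb R^n$.*

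*Proof* Let $\bar x$ be optimal, and let $\lambda_\gamma$ be the convex coefficients in (15), with $\lambda_0:=0$ if the index $0$ does not occur. The point $x_0$ belongs to all the sets $M\cap\operatorname{dom}f_\gamma$. If $\lambda_0=0$, pairing (15) with $x_0-\bar x$ gives

$$0\le\sum_{\lambda_\gamma>0}\lambda_\gamma f_\gamma(x_0)\le f(x_0)<0,$$

which is impossible. So the index $0$ occurs, with $\lambda_0>0$. Divide by $\lambda_0$, absorb $\mathrm N_{M\cap\operatorname{dom}f_0}(\bar x)$ into $\partial(f_0+\mathrm I_M)(\bar x)$, and remove $0$ from $\Gamma$. This gives (16).

Conversely, a feasible point $z\in\operatorname{dom}f_0$ satisfies $f_\gamma(z)\le0$ for all $\gamma\in\widehat T$, and so it lies in $M$. Pairing (16) with $z-\bar x$ gives $f_0(z)\ge f_0(\bar x)$. The last assertion holds because $M\supset\operatorname{dom}f_0\cap\operatorname{dom}f$. □

## References

1. Attouch, H., Brezis, H.: Duality for the sum of convex functions in general Banach spaces. In: Aspects of Mathematics and Its Applications, pp. 125–133. North-Holland, Amsterdam (1986)
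2. Ben-Tal, A., Rosinger, E.E., Ben-Israel, A.: A Helly-type theorem and semi-infinite programming. In: Constructive Approaches to Mathematical Models, pp. 127–135. Academic Press, New York (1979)
3. Borwein, J.M.: Direct theorems in semi-infinite convex programming. Math. Program. **21**, 301–318 (1981)
4. Caro, S., Hantoute, A.: Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions. arXiv:2602.12821 (2026)
5. Correa, R., Hantoute, A., López, M.A.: Moreau–Rockafellar-type formulas for the subdifferential of the supremum function. SIAM J. Optim. **29**, 1106–1130 (2019)
6. Correa, R., Hantoute, A., López, M.A.: Subdifferential of the supremum via compactification of the index set. Vietnam J. Math. **48**, 569–588 (2020)
7. Correa, R., Hantoute, A., López, M.A.: Subdifferential of the supremum function: moving back and forth between continuous and non-continuous settings. arXiv:2004.01173 (2020)
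8. Correa, R., Hantoute, A., López, M.A.: Alternative representations of the normal cone to the domain of supremum functions and subdifferential calculus. arXiv:2012.04942 (2020)
9. Correa, R., Hantoute, A., López, M.A.: Relaxation in infinite convex programming under Slater-type regularity conditions. arXiv:2602.05457 (2026)
10. Hantoute, A., Kruger, A.Y., López, M.A.: Strong duality in infinite convex optimization. arXiv:2507.04217 (2025)
11. Hantoute, A., López, M.A., Zălinescu, C.: Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions. SIAM J. Optim. **19**, 863–882 (2008)
12. Ioffe, A.D., Tikhomirov, V.M.: Theory of Extremal Problems. North-Holland, Amsterdam (1979)
13. Levin, V.L.: An application of Helly's theorem in convex programming, problems of best approximation and related questions. Math. USSR Sb. **8**, 235–247 (1969)
14. Pérez-Aros, P.: Formulae for the conjugate and the subdifferential of the supremum function. arXiv:1712.09318 (2017)
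15. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
16. Valadier, M.: Sous-différentiels d'une borne supérieure et d'une somme continue de fonctions convexes. C. R. Acad. Sci. Paris Sér. A-B **268**, A39–A42 (1969)
17. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, River Edge (2002)
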